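# On the kernel tails needed to stabilize local linear estimators

Claude

*Autonomous unpublished manuscript*

Shrinking a local linear estimator towards a second one, whose kernel $L$ has infinite support, is known to control its variance if $L$ has polynomial tails. In this paper we determine how light the tails may be, among radially non-increasing kernels that decay faster than every power. For Poisson design of intensity $\lambda$ in $d$ dimensions, and Normal errors, we give a necessary and sufficient condition for each moment of order above one to be finite. When it fails, no choice of shrinkage helps, even one based on the responses. The Normal kernel gives infinite variance at every intensity on the line, and finite variance at every intensity if $d\ge3$. In the plane the error has tail probability of order $t^{-1-4\pi\lambda}(\log t)^{-2\pi\lambda}$, so the variance is finite exactly when $\lambda>1/(4\pi)$. For samples of size $n$ from a positive continuous density on a cube, the classical mean squared error formula is attainable at an interior point, for all bandwidths with $h\to0$ and $nh^d\to\infty$, if and only if $-\log L(r)=O(r^d)$.

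*Keywords:* Bandwidth, mean squared error, Normal kernel, phase transition, Poisson process, shrinkage, sparse design, variance

## 1. Introduction

The usual theory of local linear smoothing is conditional on the design (Ruppert and Wand, 1994), or incorporates a small ridge (Fan, 1993). Some such precaution is needed. Seifert and Gasser (1996) showed that a compactly supported kernel gives infinite unconditional variance, because the window may contain only a few nearly coincident points. They found that Normal weights behave better.

Cheng, Hall and Titterington (1997) proposed shrinking towards a local linear estimator with an infinitely supported kernel $L$. They proved that the classical mean squared error formula then holds unconditionally, provided that $L$ has polynomial tails, $nh$ grows at least like a power of $n$, and the shrinkage parameter tends to zero at most polynomially fast. On numerical evidence they remarked that $L$ usually needs heavier tails than the Normal.

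The closest theoretical work points the other way. Hall and Marron (1997) gave necessary and sufficient conditions on the shrinkage parameter for curve estimators. They also showed that the Normal kernel, and some lighter ones, achieve first-order optimal performance with no shrinkage at all.

In this paper we reconcile these findings by locating the exact boundary. Numerical problems arise when there are few design points per bandwidth, and in that regime the critical tail is $\exp(-ar^d)$. Thus the remark of Cheng *et al.* is correct for curves and fails in three or more dimensions. For surfaces it is correct precisely at and below a critical design intensity.

We now define the estimator. Let $Y_i=g(X_i)+e_i$ with $X_i\in\mathbb R^d$, and put $u_i=(X_i-x)/h$ and $\phi(u)=(1,u^{\sf T})^{\sf T}$. For a kernel $M$ let
$$A_M=\sum_i M(u_i)\phi(u_i)\phi(u_i)^{\sf T},\qquad D_M=\det A_M,\qquad w_i^{(M)}=M(u_i)\,\phi(0)^{\sf T}\operatorname{adj}(A_M)\,\phi(u_i).$$
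Given a compactly supported kernel $K$ and a shrinkage parameter $\eta>0$, put
$$\hat g=\sum_i\ell_iY_i,\qquad \ell_i=\frac{w_i^{(K)}+\eta w_i^{(L)}}{D_K+\eta D_L}.\tag{1}$$
For $d=1$ this is estimator (3) of Cheng *et al.* Equivalently,
$$\hat g=(1-\alpha)\bar g+\alpha\tilde g,\qquad \alpha=\eta D_L/(D_K+\eta D_L),$$
where $\bar g=\sum\bar\ell_iY_i$ and $\tilde g=\sum\tilde\ell_iY_i$ are the local linear estimators based on $K$ and $L$. The value $\eta=\infty$ gives $\tilde g$. By a *shrinkage rule* we mean any statistic $g^*$ that lies between $\bar g$ and $\tilde g$ whenever both are defined. This covers every empirical choice of $\eta$.

The following heuristic suggests the answer. With probability about $\delta$, the nearest $d+1$ points lie within $\delta$ of a hyperplane, and interpolating them gives variance about $\delta^{-2}$. Points at distance $r$ prevent this only if $L(r)$ exceeds $\delta^2$. So the variance is governed by $L(r)^{-1/2}$ times the probability that a ball of radius $r$ is otherwise empty.

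Section 2 states the results, and Section 3 evaluates them in some examples. Proofs are in the Appendix.

## 2. Methodology

Let $K$ and $L$ be bounded, non-increasing functions of $r=|u|$. We require that $K(r)>0$ for $r<1$ and $K(r)=0$ for $r>1$; that $0<L\le1$; and that $r^kL(r)\to0$ as $r\to\infty$, for each $k$. Call these conditions $(\mathrm C_1)$. Write $v$ for the volume of the unit ball and $u^{(1)}$ for the first coordinate of $u$.

Suppose the design density is $f$, and $nh^df(x)\to\lambda\in(0,\infty)$. Then the $u_i$ converge locally to a Poisson process, and $g$ is locally almost linear. Since (1) reproduces linear functions, we are led to the following model, which we call $(\mathrm P)$. The $u_i$ form a Poisson process of intensity $\lambda$ on $\mathbb R^d$, $g=0$, and the errors are independent $N(0,\sigma^2)$ variables, independent of the design, with $\sigma>0$. Define
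$$\Psi(t)=\int\big[1-\exp\{-t^2L(u)(u^{(1)})^2\}\big]\,du .$$

**Theorem 2.1.** *Assume $(\mathrm C_1)$ and $(\mathrm P)$, and let $q>1$. If*
$$\int_1^\infty t^{q-2}e^{-\lambda\Psi(t)}\,dt<\infty\tag{2}$$
*then $E|\hat g|^q<\infty$ for each fixed $0<\eta\le\infty$. If (2) fails then $E|g^*|^q=\infty$ for every shrinkage rule $g^*$.*

Neither $K$ nor $\eta$ appears in (2). If $L(r)=\exp(-ar^\beta)$ with $a,\beta>0$, then
$$\Psi(t)\sim v\,(2a^{-1}\log t)^{d/\beta}\qquad(t\to\infty).\tag{3}$$
Hence all moments are finite if $\beta<d$, and none of order above one is finite if $\beta>d$. This settles the case of the Normal kernel for $d\ne2$.

When $\beta=d$ the answer depends on the effective number of observations,
$$m=\lambda\Big(\int L\Big)^2\Big/\int L^2=2\lambda v/a .$$

**Theorem 2.2.** *Assume $(\mathrm C_1)$ and $(\mathrm P)$, with $L(r)=\exp(-ar^d)$ and fixed $0<\eta\le\infty$. Then, as $t\to\infty$,*
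$$P(|\hat g|>t)\asymp t^{-1-m}(\log t)^{-m/d}.\tag{4}$$
*In particular, $\hat g$ has finite variance if and only if $m>1$.*

The classical approximation to the variance of $\tilde g$ is $\sigma^2/m$. For these kernels, therefore, the true variance is infinite exactly when the approximation is at least $\sigma^2$. For the standard Normal kernel in the plane, $m=4\pi\lambda$.

An infinite variance might be caused by designs too rare to be observed. The next result shows that this is not the case here. Let $V(y)$ be the value of $\sum\ell_i^2$ when the estimation point is moved from the origin to $y$, so that $\sigma^2V(y)$ is the conditional variance at $y$. Let $W_n$ be the centred cube of volume $n/\lambda$, which contains $n$ points on average, and let $I_n$ be the average of $V(y)$ over $W_n$.

**Theorem 2.3.** *Under the conditions of Theorem 2.2, $\sup_{W_n}V=n^{2/(1+m)+o_p(1)}$. If $m>1$ then $I_n$ converges in probability to a finite constant. If $m\le1$ then $I_n\to\infty$ in probability, and*
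$$I_n=n^{(1-m)/(1+m)+o_p(1)} .$$
*If instead $d=1$ and $L$ is Normal, then $P(I_n>n^{1-\gamma})\to1$ for all $\lambda,\gamma>0$.*

We turn to samples of size $n$. Assume that the $X_i$ are independent, with a density $f$ that is supported on $[0,1]^d$ and is continuous and positive there; that $x$ is a fixed interior point; that $g$ has two continuous derivatives on the cube; that, given the design, the errors are uncorrelated with mean zero and variance $\sigma^2>0$; and that $h\to0$. Call these conditions $(\mathrm C_2)$. Now let $\lambda=nh^df(x)$, and put
$$\kappa_1=\int K^2\Big/\Big(\int K\Big)^2,\qquad \kappa_2=\frac14\Big\{\int (u^{(1)})^2K(u)\,du\Big/\int K\Big\}^2 .$$

**Theorem 2.4.** *Assume $(\mathrm C_1)$ and $(\mathrm C_2)$.*

*(i) Suppose $-\log L(r)=O(r^d)$ as $r\to\infty$. If $\lambda\to\infty$, $\eta\to0$ and $\limsup\lambda^{-1}\log(1/\eta)<2v$, then*
$$E\{\hat g-g(x)\}^2=\lambda^{-1}\kappa_1\sigma^2+h^4\kappa_2\{\nabla^2g(x)\}^2+o(\lambda^{-1}+h^4),\tag{5}$$
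*where $\nabla^2$ is the Laplacian.*

*(ii) If $\lambda\to\infty$ and $\liminf\lambda^{-1}\log(1/\eta)>2v$, then $E\{\hat g-g(x)\}^2\to\infty$.*

*(iii) If $-\log L(r)$ is not $O(r^d)$, there are bandwidths with $h\to0$ and $\lambda\to\infty$ for which $\limsup_n\inf_\eta E\{\hat g-g(x)\}^2=\infty$.*

For $d=1$, (5) is the formula in Theorem 2.1 of Cheng *et al.* Part (i) obtains it under the minimal bandwidth conditions, with $L$ and $\eta$ both allowed to be exponentially small. Parts (ii) and (iii) show that one can go no further. For curves, sharp conditions on the shrinkage parameter are due to Hall and Marron (1997); what we add is the exact tail condition and the treatment of general $d$. The bandwidths constructed for (iii) are far smaller than the optimal one, so there is no conflict with their result on light-tailed kernels.

The transition in Theorem 2.2 also occurs in samples of size $n$. There it is affected by large empty balls, which may reach regions of low density. Put $F(\rho)=P(|X_1-x|\le\rho)$ and
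$$f_*=\inf_{\rho>0}\frac{-\log\{1-F(\rho)\}}{v\rho^d}\in(0,f(x)].$$

**Theorem 2.5.** *Assume $(\mathrm C_1)$ and $(\mathrm C_2)$, with $L(r)=\exp(-ar^d)$, fixed $0<\eta\le\infty$, and $nh^d\to\mu\in(0,\infty)$. The mean squared error of $\hat g$ is $O(1)$ if $2\mu vf_*>a$, and grows at least exponentially in $n$ if $2\mu vf_*<a$.*

We do not treat the cases of equality in Theorems 2.4 and 2.5, or local polynomials of higher degree.

## 3. Numerical properties

The figures in this section come from the formulae above, not from simulation.

Cheng *et al.* took uniform design, $\sigma^2=0.5$ and $g(x)=2-5x+5\exp\{-400(x-0.5)^2\}$, for which $\int(g'')^2\approx7.52\times10^5$. When $n=50$, the asymptotically optimal bandwidth for the Normal kernel is $0.021$, so that $\lambda\approx1$. The erratic Normal-kernel estimate in their Fig. 1 thus belongs to the regime described by $(\mathrm P)$, where its variance is infinite. The kernel $e^{-|u|}$, at its own optimal bandwidth, has $m\approx3$ and hence finite variance under $(\mathrm P)$.

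For $d=1$ the boundary in Theorem 2.4 is $\eta=e^{-4\lambda}$. Writing this as $n^{-c}$, and using the optimal biweight bandwidth in the same example, gives the following values.

| $n$ | 25 | 50 | 100 | 250 | 500 | 1000 |
|---|---|---|---|---|---|---|
| $\lambda$ | 1.6 | 2.7 | 4.7 | 9.8 | 17.1 | 29.7 |
| $c$ | 1.9 | 2.8 | 4.1 | 7.1 | 11.0 | 17.2 |

In their study without edge effects, $\eta=n^{-4}$ was the best value tried for $n\ge250$, but not for $n\le100$. This matches the table. The comparison is only suggestive, since the theorem is asymptotic and their Student kernel does not satisfy $(\mathrm C_1)$.

At the centre of a uniformly sampled unit square, $f_*=f=1$. The critical bandwidth for the Normal kernel is then $(4\pi n)^{-1/2}$, which is $0.028$ for $n=100$.

## Appendix: Proofs

Let $c$ and $C$ denote generic positive constants, $B_r$ the closed ball of radius $r$ about the origin, and $V=\|\ell\|^2=\sum\ell_i^2$. Note that $K\le CL$.

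We use two facts about the Poisson process (Last and Penrose, 2018, Chapters 4 and 20).

- *The Mecke formula.* The expected sum, over $k$-point subsets, of a non-negative function of the subset and the remaining points equals $\lambda^k/k!$ times the Lebesgue integral of its expectation, with the remaining points replaced by the whole process.
- *The Harris inequality.* Two events that are preserved by deleting points are positively correlated. Such an event is negatively correlated with any event preserved by adding points.

### A.1. Three lemmas

Under $(\mathrm P)$, let $G$ be the distribution function of $Q=\sum L(u_i)(u_i^{(1)})^2$. Then $Ee^{-t^2Q}=e^{-\lambda\Psi(t)}$. For a hyperplane $H$ put $Q_H=\sum L(u_i)\operatorname{dist}(u_i,H)^2$, and let $Q_H'$ be the same sum restricted to $|u_i|>1$.

**Lemma A.1.** *If $H$ meets $B_R$, where $R\ge1$, then $P(Q_H\le\epsilon)\le CG(CR^{2d}\epsilon)$. If $H$ meets $B_{1/2}$ then $P(Q_H'\le\epsilon)\ge G(c\epsilon)$.*

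*Proof.* By rotation take $H=\{u^{(1)}=\rho\}$ with $\rho\ge0$. Let $\omega$ be the first coordinate of a uniform point on the unit sphere. Uniformly in $|b|\le\frac12$, the variable $|\omega-b|$ lies stochastically between $c|\omega|$ and $C|\omega|$. This is clear for $d=1$. For $d\ge2$ the density of $\omega$ is bounded above and below on $[-\frac34,\frac34]$, so $c\min(y,1)\le P(|\omega-b|\le y)\le Cy$. Together with $|\omega-b|\le\frac32$, this gives the claim.

Condition on the radii $|u_i|$. For any $r\ge2\rho$, it follows that the contributions of $\{|u|>r\}$ to $Q_H$ and to $Q$ are each stochastically bounded by a constant multiple of the other. Taking $r=1$ proves the second assertion.

For the first, take $r=2R$. The set $Z=\{u\in B_{2R}:|u^{(1)}-\rho|\le R^{1-d}\}$ has volume at most $C$, and elsewhere in $B_{2R}$ we have $|u^{(1)}|\le2R^d|u^{(1)}-\rho|$. So the part $Q^\circ$ of $Q$ that comes from outside $Z$ is stochastically smaller than $CR^{2d}Q_H$. Finally, $G(y)\ge e^{-\lambda\operatorname{vol}(Z)}P(Q^\circ\le y)$. ∎

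For $\tau\in\{0,1\}$ let $G_\tau$ be the version of $G$ for the kernel $L(r+\tau)$. Thus $G_0=G$.

**Lemma A.2.** *Under $(\mathrm C_1)$ and $(\mathrm P)$, with $\eta$ fixed, there is a measure $\nu$ on $(0,\infty)$ such that $\int s^p\,\nu(ds)<\infty$ for every $p>0$ and*
$$P\Big\{\sup_{|y|\le\tau}V(y)>t^2\Big\}\le t^{-1}\int G_\tau(s/t^2)\,\nu(ds)\qquad(t>0).\tag{A.1}$$

*Proof.* Fix $|y|\le\tau$. Then $L_i=L(|u_i-y|)$ satisfies
$$L(|u_i|+\tau)\le L_i\le L_i^+:=L\{(|u_i|-1)_+\}.$$
For a set $T$ of $d+1$ design points, let $\Delta_T=\det\{\phi(u_i)\}_{i\in T}$ and $L_T=\prod_{i\in T}L_i$, and define $K_T$ likewise. Let $\ell^T$ be the vector of barycentric coordinates of $y$ in $T$, extended by zeros. Jacobi's representation of least squares, a consequence of the Cauchy–Binet formula (see Wu, 1986), gives
$$\ell=\sum_T\pi_T\ell^T,\qquad \pi_T=\frac{(K_T+\eta L_T)\Delta_T^2}{D_K+\eta D_L}\le\frac{CL_T\Delta_T^2}{D_L},\qquad D_L=\sum_TL_T\Delta_T^2 .$$

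For $i\in T$ let $H_i$ be the hyperplane through the other vertices, and put
$$z_i=\operatorname{dist}(u_i,H_i),\qquad Q_i=\sum_{j\notin T}L(|u_j|+\tau)\operatorname{dist}(u_j,H_i)^2 .$$
Replacing $i$ by $j$ multiplies $L_T\Delta_T^2$ by $L_j\operatorname{dist}(u_j,H_i)^2/(L_iz_i^2)$. Hence $\pi_T\le C\{1+Q_i/(L_i^+z_i^2)\}^{-1}$ for each $i\in T$.

Put $z=\min z_i$ and $R=R(T)=\lceil\max_{i\in T}|u_i|\rceil$. Let $i^*$ minimize $L_i^+z_i^2$, and write the minimum as $\zeta z^2$, so that $\zeta\le1$. Since $|\ell_i^T|=\operatorname{dist}(y,H_i)/z_i\le2R/z$,
$$\pi_T\|\ell^T\|\le\frac{CRz}{z^2+Q_{i^*}/\zeta}\le CR\min\{z^{-1},(\zeta/Q_{i^*})^{1/2}\}.\tag{A.2}$$
The right side does not depend on $y$.

Let $N_R$ be the number of points in $B_R$. At most $N_R^{d+1}$ sets have $R(T)=R$. So if $\|\ell\|>t$ for some $y$, the right side of (A.2) exceeds $t/(2R^2N_R^{d+1})$ for some $T$. Suppose $k$ points of $B_R$ lie outside this $T$, and put $J=CR^3(k+d+1)^{d+1}$. Then $z\le J/t$ and $Q_{i^*}\le\zeta J^2/t^2$. By the Mecke formula, the Harris inequality and Lemma A.1, the left side of (A.1) is at most
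$$C\sum_{R\ge1}\sum_{k\ge0}P(N_R\ge k)\int_{R(T)=R}1(z\le J/t)\,G_\tau(CR^{2d}J^2\zeta/t^2)\,dT .\tag{A.3}$$

It remains to show that $\zeta$ is usually small when $R$ is large. At the cost of a factor $d+1$, label the vertices $u_0,\dots,u_d$ so that $z=z_0$. Fix $u_1,\dots,u_d$, and parametrize $u_0$ by its signed height over $H_0$ and its projection $u'$ on $H_0$. The projection ranges over a $(d-1)$-dimensional ball of radius $R$. Let $b_1,\dots,b_d$ be the barycentric coordinates of $u'$ in $\{u_1,\dots,u_d\}$, and put $b=\min(1,|b_1|,\dots,|b_d|)$.

The projection on $H_0$ of the face opposite $u_j$ has $|b_j|$ times the volume of the face opposite $u_0$. Heights are inversely proportional to face volumes, so $z_j\le z/b$ for $0\le j\le d$. Applying this to the vertex farthest from the origin gives
$$\zeta\le\min(1,\bar L_R/b^2),\qquad \bar L_R=L\{(R-2)_+\}.$$

If $d\ge2$, each $b_j$ is affine in $u'$, with gradient at least $1/(2R)$ in length. Hence $\{u':b\le s\}$ has measure at most $CR^{d-1}s$ for $0<s\le1$. The same holds for $d=1$, with counting measure, since then $b=1$. Our bound on the integrand is non-increasing in $b$. Integrating over the height, then $u'$, then $u_1,\dots,u_d$, we bound (A.3) by
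$$\frac Ct\sum_{R,k}P(N_R\ge k)\,R^{d^2+d}J\int_0^1G_\tau\big\{CR^{2d}J^2\min(1,\bar L_R/b^2)/t^2\big\}\,db .$$
This has the form of the right side of (A.1), and defines $\nu$.

For $p>0$ we have $\int_0^1\min(1,\bar L_R/b^2)^p\,db\le2\bar L_R^{\min(p,1/4)}$, while $\sum_kP(N_R\ge k)J^{1+2p}$ grows at most polynomially in $R$. Since $\bar L_R$ decays faster than every power, the $p$th moment of $\nu$ is finite. ∎

Our lower bounds use a multivariate form of the nearly coincident points of Seifert and Gasser (1996). Fix small disjoint balls $U_1,\dots,U_d\subset B_{1/2}$ such that $|\det(u_1,\dots,u_d)|\ge c$ whenever $u_i\in U_i$. Let $H$ be the hyperplane through $u_1,\dots,u_d$. Its distance from the origin lies in $[c,\frac12]$.

For $\delta\le1/32$, let $\mathcal A_\delta$ be the event that $B_1$ contains exactly $d+1$ design points, which can be labelled so that $u_i\in U_i$ for $1\le i\le d$, $u_0\in B_{3/4}$, and $\delta\le\operatorname{dist}(u_0,H)\le2\delta$. These configurations have Lebesgue measure at least $c\delta$. Put $S=\sum_{|u_j|>1}L(u_j)|u_j|^2$.

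**Lemma A.3.** *With constants depending only on $d$, $K$ and $L$, on $\mathcal A_\delta$ we have*
$$D_K\ge c\delta^2,\qquad c/\delta\le\|\bar\ell\|\le C/\delta,\qquad \|\tilde\ell\|\le C/\delta .$$
*There is $c_0>0$ such that, if also $S\le c_0$ and $Q_H'\le c_0\delta^2$, then $\|\tilde\ell-\bar\ell\|\le\|\bar\ell\|/8$, and hence $V\ge c\delta^{-2}$ for every $\eta$. These two further conditions hold if $S\le c_0\delta^2/4$.*

*Proof.* Let $T=\{u_0,\dots,u_d\}$. Then $D_K=K_T\Delta_T^2\ge c\delta^2$. The barycentric coordinates $\ell^T(u)$ of a point $u$ satisfy $|\ell_0^T(u)|=\operatorname{dist}(u,H)/\operatorname{dist}(u_0,H)$ and $u-\ell_0^T(u)u_0=\sum_{i\ge1}\ell_i^T(u)u_i$. Therefore
$$\|\ell^T(u)\|\le C\{|u|+\operatorname{dist}(u,H)/\delta\}.$$
As $\bar\ell=\ell^T(0)$, the bounds on $\|\bar\ell\|$ follow.

The vector $\tilde\ell$ minimizes $\sum\ell_j^2/L(u_j)$ subject to $\sum\ell_j\phi(u_j)=\phi(0)$. Comparison with $\bar\ell$ gives $\|\tilde\ell\|^2\le\sum\tilde\ell_j^2/L(u_j)\le C\delta^{-2}$. The constraint also gives $\bar\ell=\sum_j\tilde\ell_j\ell^T(u_j)$. By the Cauchy–Schwarz inequality,
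$$\|\tilde\ell-\bar\ell\|\le\sum_{j\notin T}|\tilde\ell_j|\{1+\|\ell^T(u_j)\|\}\le C\delta^{-1}(S+\delta^{-2}Q_H')^{1/2}.$$
This proves the second assertion. The last follows from $Q_H'\le4S$. ∎

### A.2. Proof of Theorem 2.1

Under $(\mathrm P)$, $\hat g$ is distributed as $\sigma V^{1/2}N$, where $N$ is standard Normal and independent of $V$. Conditioning on $N$ in (A.1) gives
$$P(|\hat g|>t)\le t^{-1}\int G(s/t^2)\,\nu'(ds),\tag{A.4}$$
where $\nu'$ also has finite moments of all positive orders.

For the lower bound, $P(\mathcal A_\delta)\ge c\delta$, and the points outside $B_1$ are independent of those inside. Also $P(S\le c_0)>0$: require a large annulus to be empty, and apply Markov's inequality beyond it. By the Harris inequality and Lemma A.1, the conditions of Lemma A.3 therefore all hold with probability at least $c\delta G(c\delta^2)$.

Given such a design, $|\bar g|>\sigma\|\bar\ell\|$ with probability above $0.317$, whereas $|\tilde g-\bar g|>\sigma\|\bar\ell\|/2$ with probability at most $1/16$. So with probability at least $\frac14$, every number between $\bar g$ and $\tilde g$ exceeds $c/\delta$ in absolute value. Hence every shrinkage rule satisfies, for large $t$,
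$$P(|g^*|>t)\ge ct^{-1}G(c/t^2).\tag{A.5}$$

By Fubini's theorem,
$$\int_0^\infty t^{q-2}G(s/t^2)\,dt=\frac{s^{(q-1)/2}}{q-1}\,EQ^{-(q-1)/2},\qquad \int_0^\infty t^{q-2}e^{-\lambda\Psi(t)}\,dt=\tfrac12\Gamma\Big(\frac{q-1}2\Big)EQ^{-(q-1)/2}.$$
The theorem follows on multiplying (A.4) and (A.5) by $t^{q-1}$ and integrating. ∎

To verify (3), fix a small $\gamma>0$. The integrand defining $\Psi(t)$ tends uniformly to one on the set where $a|u|^\beta\le(2-\gamma)\log t$ and $|u^{(1)}|\ge1$. It is at most $t^2L(u)|u|^2$, whose integral over $a|u|^\beta\ge(2+\gamma)\log t$ tends to zero. The same argument proves (3) for the kernel $L(r+1)$.

### A.3. Proof of Theorem 2.2

Put $\theta=m/2$ and $k=2/d$. The substitution $y=a|u|^d$ gives
$$\lambda\Psi(t)=\theta\,E\,\Phi(t^2\omega^2a^{-k}),\qquad \Phi(s)=\int_0^\infty\{1-\exp(-sy^ke^{-y})\}\,dy .$$
For large $s$, the larger root of $sy^ke^{-y}=1$ is $y_0=\log s+k\log\log s+o(1)$. On $y\ge4$ the function $\log(y^ke^{-y})$ has slope at most $-\frac12$, so there the integrand differs from $1(y\le y_0)$ by at most $e^{-|y-y_0|/2}$. Thus, uniformly in $s\ge0$,
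$$\Phi(s)=\log(3+s)+k\log\log(3+s)+O(1).$$
The main terms are Lipschitz in $\log s$, and $E|\log|\omega||<\infty$. Consequently, for $\epsilon\le1$,
$$Ee^{-Q/\epsilon}\asymp\psi(\epsilon):=\epsilon^\theta\{\log(3+1/\epsilon)\}^{-k\theta}.$$

Since $G(\epsilon)\le eEe^{-Q/\epsilon}$, we have $G\le C\psi$ on $(0,\infty)$. Also $\psi(s\epsilon)\le C(s^\theta+s^{2\theta})\psi(\epsilon)$ for all $s>0$. With (A.4), these facts give the upper bound in (4). For $s_0\ge1$ they also give
$$c\psi(\epsilon)\le Ee^{-Q/\epsilon}=\int_0^\infty G(s\epsilon)e^{-s}\,ds\le G(s_0\epsilon)+C\psi(\epsilon)\int_{s_0}^\infty s^{2\theta}e^{-s}\,ds .$$
Taking $s_0$ large shows that $G\ge c\psi$ near zero, and (A.5) gives the lower bound in (4). At $m=1$ the variance is infinite because $\int^\infty t^{-1}(\log t)^{-1/d}\,dt$ diverges. ∎

### A.4. Proof of Theorem 2.3

The field $V(y)$ is stationary and ergodic. The mean ergodic theorem, applied to its truncations, shows that $I_n\to EV\le\infty$ in probability. By Theorem 2.2 the limit is finite exactly when $m>1$.

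By (3) for the kernel $L(r+1)$, we have $G_1(\epsilon)\le C\epsilon^{\theta'}$ for each $0<\theta'<m/2$. Lemma A.2 then shows that $\sup_{|y|\le1}V(y)$ has finite $p$th moment for $0<p<(1+m)/2$. Covering $W_n$ by $O(n)$ unit balls gives $E(\sup_{W_n}V)^p=O(n)$. When $m\le1$ we have $p<1$, and subadditivity also gives $E(\int_{W_n}V)^p=O(n)$. The upper bounds follow from Markov's inequality.

For the lower bounds, set $m=0$ in the case of the Normal kernel on the line. Fix $\gamma>0$, put $\delta=n^{-1/\{(1+m)(1+\gamma)\}}$, and define $r$ by $L(r)=\delta^{2+\gamma}$. Place at least $cn/\log n$ disjoint balls of radius $r$ in $W_n$.

Call a ball *special* if it contains just $d+1$ points, and these satisfy $\mathcal A_\delta$ relative to every origin within $c_1$ of its centre. For small fixed $c_1$, such configurations still have measure at least $c\delta$. The balls are therefore special independently, each with probability at least
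$$c\delta e^{-\lambda vr^d}=\delta^{1+m+m\gamma/2+o(1)}.$$
So the expected number $n_0$ of special balls tends to infinity, and their number is $n_0\{1+o_p(1)\}$.

For all origins within $c_1$ of the centre of a special ball, $S$ is at most $\sum_{|u_j|>r}L(|u_j|-1)(|u_j|+1)^2$, with $u_j$ measured from the centre. This sum is independent of the contents of the ball, and has mean $\delta^{2+\gamma+o(1)}$. The expected number of special balls for which it exceeds $c_0\delta^2/4$ is thus $o(n_0)$.

By Lemma A.3, with probability tending to one, $V(y)\ge c\delta^{-2}$ throughout some ball of radius $c_1$ in $W_n$. As $\gamma$ is arbitrary, the lower bounds follow. ∎

### A.5. Lower bounds in Theorems 2.4 and 2.5

From here on $(\mathrm C_2)$ is in force, $\lambda$ is bounded away from zero, and $n$ is large. The mean squared error is at least $\sigma^2EV$. For $r\ge1$ with $F(rh)<1$,
$$P(\mathcal A_\delta,\text{ and no other point in }B_r)\ge c\lambda^{d+1}\delta\{1-F(rh)\}^n .\tag{A.6}$$
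Given this event, the other design points are independent, with density at most $C/\{1-F(rh)\}$.

For Theorem 2.4(ii) take $r=1$. By Markov's inequality, $D_L\le(\operatorname{tr}A_L)^{d+1}\le C\lambda^{d+1}$ with conditional probability at least $\frac12$. Then $\alpha\le C\eta\lambda^{d+1}/\delta^2$, by Lemma A.3. Let $\delta^2$ be a large constant multiple of $\eta\lambda^{d+1}$, which tends to zero. We obtain
$$\|\ell\|\ge\|\bar\ell\|-\alpha(\|\bar\ell\|+\|\tilde\ell\|)\ge c/\delta .$$
Hence $EV\ge\eta^{-1/2}\exp[-\{v+o(1)\}\lambda]\to\infty$.

Next let $r\ge1$ be general, and fix $0<\gamma<1$. Since $\int L^\gamma|u|^2\,du<\infty$, the conditional mean of $S$ is at most $C\lambda L(r)^{1-\gamma}/\{1-F(rh)\}$. Let $\delta^2$ be $8/c_0$ times this bound. Provided $\delta\le1/32$, Markov's inequality, Lemma A.3 and (A.6) give
$$\inf_\eta EV\ge cL(r)^{-(1-\gamma)/2}\{1-F(rh)\}^{n+1}.\tag{A.7}$$

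For Theorem 2.4(iii), choose $r_k\ge1$ with $-\log L(r_k)\ge k^2r_k^d$, and increasing integers $n_k\ge e^kk^2r_k^d$. Define $h$ by $nh^d=k$ for $n_k\le n<n_{k+1}$. Then $h\to0$ and $\lambda\to\infty$. Take $n=n_k$, $r=r_k$ and $\gamma=\frac12$. Both $rh$ and $\delta$ tend to zero, and the right side of (A.7) is at least $c\exp\{(k^2/4-Ck)r_k^d\}\to\infty$.

For Theorem 2.5, suppose $2\mu vf_*<a$. Choose $\rho$ and $\gamma$ with $-\mu\log\{1-F(\rho)\}<(1-\gamma)a\rho^d/2$, and take $r=\rho/h$. Then $\delta\to0$, and the right side of (A.7) grows exponentially in $n$. ∎

### A.6. Upper bounds in Theorems 2.4 and 2.5

Put $U=\{\sum|\ell_i|(1+|u_i|)^2\}^2$. Then $V\le U$. Since $\hat g$ reproduces linear functions, its conditional squared bias is at most $Ch^4U$. We bound $EU$ by leaving out one point, as is standard for least squares with random design (see, for example, Mourtada, 2022).

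*Step 1: integration over one point.* Fix $n-1$ of the points, and let $A_M'$ be their moment matrix, for $M=K$ or $L$. Let $\Lambda_M$ be the infimum of $\sum M(u_j)\xi(u_j)^2$, summed over these points, among affine functions $\xi$ with $\xi(0)=1$. Put
$$a_M=\phi(0)^{\sf T}\operatorname{adj}(A_M')\phi(0),\qquad \xi_M(u)=\phi(0)^{\sf T}\operatorname{adj}(A_M')\phi(u)/a_M .$$
Then $\det A_M'=a_M\Lambda_M$. Since $K\le CL$, also $a_K\le Ca_L$ and $\Lambda_K\le C\Lambda_L$.

Let the remaining point be at $u$. The rank-one update formulae and the Cauchy–Schwarz inequality give, for this point,
$$w^{(M)}=a_MM(u)\xi_M(u),\qquad D_M\ge a_M\{\Lambda_M+M(u)\xi_M(u)^2\}.$$
(If $a_K=0$ then $w^{(K)}=0$, and the $K$ term below is omitted.) With $\Lambda=\Lambda_K+\min(\eta,1)\Lambda_L$, its weight $\ell(u)$ in (1) therefore satisfies
$$\ell(u)^2\le C\sum_{M=K,L}\frac{M(u)}{M(u)\xi_M(u)^2+\Lambda}.$$

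Where $|\xi_M|\ge\frac12$, the summand is at most $\{M(u)/\Lambda\}^{1/2}$. The set $|\xi_M|<\frac12$ meets the shell $R-1\le|u|<R$ only if $|\nabla\xi_M|>1/(2R)$. In that case, integrating first along the gradient bounds the integral of the summand over the shell by $\pi(2R)^d\{M(R-1)/\Lambda\}^{1/2}$. It follows that
$$\int\ell(u)^2(1+|u|)^{d+5}\,du\le C\Lambda^{-1/2}.$$

Now $U\le\Omega\sum\ell_i^2(1+|u_i|)^{d+5}$, where $\Omega=\sum(1+|u_j|)^{-d-1}$. Every $L^p$ norm of $\Omega$ with $p<\infty$ is $O(\lambda)$. Let $\mathcal B$ be any event preserved by deleting points. Exchangeability and Hölder's inequality give, for $1<p\le2$,
$$E(U;\mathcal B)\le C\lambda^2\{E(\Lambda^{-p/2};\mathcal B)\}^{1/p},\tag{A.8}$$
where the right side refers to $n-1$ points.

*Step 2: small values of $\Lambda_M$.* For $0<\gamma<1$ let $\mathcal E(r,\gamma)$ be the event that some hyperplane is within $\gamma r$ of all the points in $B_r$. Outside this event,
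$$\Lambda_M\ge\gamma^2M(r)/4 .$$
Indeed, if $|\nabla\xi|\le1/(2r)$ then $\xi\ge\frac12$ on $B_r$. Otherwise $|\xi|\ge\gamma/2$ at any point farther than $\gamma r$ from $\{\xi=0\}$.

There is a family of at most $C\gamma^{-d}$ slabs of half-width $2\gamma r$ such that the part in $B_r$ of any slab of half-width $\gamma r$ lies in one of them. Hence
$$P\{\mathcal E(r,\gamma)\}\le C\gamma^{-d}\{1-F(rh)+C\gamma(rh)^d\}^{n-1}.\tag{A.9}$$
Let $r_n=\lceil\sqrt d/h\rceil$, so that $F(r_nh)=1$, and let $0<f'<f_*$. If $\gamma$ is small then, by the definition of $f_*$, the right side of (A.9) is at most $C_\gamma\exp(-nh^dvf'r^d)$ for all $r\le r_n$.

Fix an integer $r_0\ge1$. Split the range of $\Lambda_L$ at the values $\gamma^2L(r)/4$ for integers $r_0\le r\le r_n$, and then at $4^{-j-1}\gamma^2L(r_n)$ for $j\ge1$. In the latter ranges apply (A.9) to $\mathcal E(r_n,2^{-j}\gamma)$, $j\ge0$. Their total contribution to $E\Lambda_L^{-p/2}$ is at most
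$$C_\gamma L(r_n)^{-p/2}\sum_{j\ge0}2^{j(p+d)}(C2^{-j}\gamma)^{n-1}.$$
Since $-\log L(r_n)=O(h^{-d})=O(n)$, this is $O(e^{-n})$ if $\gamma$ is small enough. Therefore
$$E\{\Lambda_L^{-p/2};\,\Lambda_L<\gamma^2L(r_0)/4\}\le C_\gamma\sum_{r\ge r_0}L(r+1)^{-p/2}e^{-nh^dvf'r^d}+O(e^{-n}).\tag{A.10}$$

*Step 3: Theorem 2.5.* If $2\mu vf_*>a$, choose $p>1$ and $f'<f_*$ with $pa<2\mu vf'$. With $r_0=1$, the right side of (A.10) is bounded, and so $E\Lambda^{-p/2}=O(1)$. Taking $\mathcal B$ to be the sure event in (A.8) gives $EU=O(1)$, as required.

*Step 4: Theorem 2.4(i).* Fix $d+1$ small disjoint balls in $B_{1/2}$ such that any selection of one point from each spans a simplex of volume at least $c$. Let $\mathcal B$ be the event that one of these balls contains fewer than $c'\lambda$ points. For small $c'$, Chernoff's bound gives $P(\mathcal B)\le Ce^{-c\lambda}$.

Take $f'=f_*/2$, and $r_0$ with $f'r_0^d\ge2f(x)$. As $\lambda\to\infty$ and $-\log L(r)=O(r^d)$, the right side of (A.10) is $O(e^{-v\lambda})$. By (A.9), the event $\mathcal E=\mathcal E(1-\gamma,\gamma)$ has probability at most $C_\gamma e^{-(v-C\gamma)\lambda}$. Outside $\mathcal E$ we have $\Lambda\ge\gamma^2K(1-\gamma)/4>0$, and on $\mathcal E$ we use $\Lambda\ge\eta\Lambda_L$. Thus
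$$E(\Lambda^{-p/2};\mathcal B)\le C_\gamma\{e^{-c\lambda}+\eta^{-p/2}e^{-(v-C\gamma)\lambda}\}.$$
By the assumption on $\eta$, this is exponentially small in $\lambda$ if $\gamma$ and $p-1$ are small. By (A.8), $\mathcal B$ contributes $o(\lambda^{-1})$ to the mean squared error.

Outside $\mathcal B$, the least eigenvalues of $A_K$ and $A_L$ are at least $c\lambda$, so
$$|\bar\ell_i|+|\tilde\ell_i|\le C\lambda^{-1}L(u_i)(1+|u_i|).$$
It follows that $\lambda V$ and $U$, restricted to the complement of $\mathcal B$, are bounded in $L^2$ and hence uniformly integrable. Moreover $\alpha=O_p(\eta)\to0$. So $\lambda V$ and $h^{-4}$ times the conditional squared bias have the same limits in probability as they do for $\bar g$. By the law of large numbers and Taylor expansion, these limits are $\kappa_1$ and $\kappa_2\{\nabla^2g(x)\}^2$. Taking expectations gives (5). ∎
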